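# Designing Voltage-Limited Distribution Networks with an Exact OPF Relaxation: A Size-Independent Approximation Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**—The second-order cone relaxation of optimal power flow (OPF) is exact on radial networks with small enough impedances. We ask what such a network costs and how to find a cheap one. We choose substations, routes and conductors jointly under AC power flow, voltage limits and current limits, for a new balanced network with one voltage level and no capacitors or regulators. Lines are resistive-inductive, and load angles differ from line angles by less than 90°. A randomized polynomial-time algorithm returns a radial network on which the limits can be met and the relaxation is exact for all injections within the customers' ratings. Its expected cost is within a constant factor of that of any network that merely serves the peak load, including meshed networks with uniform r/x on each loop. The factor is large and depends on the angles and the conductor catalog, but not on the number, positions or sizes of the loads. For one substation and continuously sized lines with affine price and a common x/r ≤ 3, the factor is 5.56, given a ±5% voltage band and load angles within 40° of the line angle.

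## I. INTRODUCTION

Li, Chen and Low [1] gave conditions under which the cone relaxation of OPF in the branch flow model [2] is exact. Later work found other conditions, and handled upper voltage limits and current limits by tightening the feasible set [3], [4]. These results take the network as given. Remark 2 of [1] suggests the reverse use: since small impedances favor exactness, circuits could be designed to have it. Small impedances cost money, however. To act on the suggestion one must compare such a circuit with the cheapest circuit that could have been built, and be able to compute it.

This is the classical distribution planning problem. It is usually treated by mixed-integer programming or by heuristics [5], [6]. Recent work gives hardness results and a genetic algorithm for cable layout [7], parameterized algorithms for low-voltage design [8], and approximability results for reconfiguring an existing network [9]. With given substations and no voltage limits, planning is essentially single-sink buy-at-bulk network design, which has constant-factor approximations [10], [11]. Constant factors are also known for the effective resistance between two terminals with unit edges [12], and for RC delay in trees with one wire type [13]. Voltage limits impose one constraint per customer, and each constraint couples the routes, sizes and loads of a whole feeder. We know of no earlier size-independent guarantee for joint siting, routing and sizing under these limits, even in a linearized model.

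In this paper we prove such a guarantee for the AC model described in Section II, with no violation of the limits. The network we construct is radial and has an exact relaxation.

The main new step is an ascending price on losses. A single price controls only the average voltage drop, and serving half of the load and repeating loses a logarithmic factor. Instead, we quadruple the price in each round and connect each customer in the first round in which her drop is acceptable. We then show that the costs of all rounds can be charged to a single optimal network.

Section II states the problem and the main theorem. Section III reduces AC design to a linear model, and Section IV solves that model approximately. Section V works out two standard price models.

## II. PROBLEM FORMULATION

### A. Power flow and its relaxation

TABLE I: Notations.

| Symbol | Meaning |
|---|---|
| $V_i,\ s_i$ | voltage and net load at bus $i$ |
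| $I_e,\ J_e$ | current and current limit on line $e$ |
| $z_e=r_e+\mathbf i x_e,\ \rho_e$ | impedance and length of line $e$ |
| $\hat s_u,\ d_u$ | peak load of customer $u$ and its modulus |
| $c_k,\ \zeta_k$ | price and impedance per unit length of conductor $k$ |

All substation buses have voltage 1. When speaking of cycles we regard them as one bus 0, and a connected network is *radial* if it is then a tree. The power flow equations and operating limits are

$$I_{ij}=(V_i-V_j)/z_{ij},\qquad \sum_j V_iI_{ij}^*=-s_i\quad(i\ne0),\tag{1}$$

$$1-\eta\le|V_i|\le1+\eta,\qquad |I_e|\le J_e,\tag{2}$$

where $0<\eta\le1/6$.

In a radial network, direct the lines away from bus 0 and put $v_i=|V_i|^2$, $\ell_{ij}=|I_{ij}|^2$ and $S_{ij}=V_iI_{ij}^*$. Then (1) gives the branch flow model

$$s_j=S_{ij}-z_{ij}\ell_{ij}-\sum_{k:j\to k}S_{jk},\tag{3}$$

$$v_j=v_i-2\,\mathrm{Re}(z_{ij}^*S_{ij})+|z_{ij}|^2\ell_{ij},\tag{4}$$

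$$\ell_{ij}=|S_{ij}|^2/v_i.\tag{5}$$

Let $\Gamma(s)$ be generation cost minus utility, let $\mathcal S$ be a set of allowed loads, and read (2) as bounds on $v$ and $\ell$.

**OPF:** minimize $\Gamma(s)+\sum_e r_e\ell_e$ subject to (2)–(5) and $s\in\mathcal S$.

The relaxation **ROPF** replaces "$=$" by "$\ge$" in (5). It is *exact* if each of its optimal solutions satisfies (5).

### B. Network design

We are given the following data:

- a finite metric space $(X,\rho)$, such as road distances;
- customers $U\subset X$, with peak loads $\hat s_u$ and ratings $d_u=|\hat s_u|>0$;
- candidate substation sites $Y\subset X\setminus U$, with costs $F_i>0$;
- conductor types $k=1,\dots,K$, each with a price $c_k>0$ and impedance $\zeta_k\neq0$ per unit length, and a current limit $J_k>0$;
- a price $\pi\ge0$ for losses.

A network opens a set $O\subseteq Y$ at cost $F(O)=\sum_{i\in O}F_i$ and places buses at points of $X$. Each open site has a substation bus, and each customer is attached to one bus at her point. Several buses may share a point, so separate circuits may follow the same road.

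A line of length $\rho_e>0$ consists of $m\ge1$ parallel conductors of one type $k$. Its cost is $mc_k\rho_e$, its impedance is $\rho_e\zeta_k/m$, and its current limit is $mJ_k$.

**DESIGN:** minimize the cost of substations and lines plus $\pi\sum_er_e|I_e|^2$, subject to (1) and (2) at $s=\hat s$. The minimum is over connected networks in which lines on a common cycle have the same impedance angle.

The condition on cycles admits every radial network, and every meshed network with uniform r/x. Let $\mathrm{OPT}$ be the optimal value.

We require more of our own network. Call $s$ *admissible* if $|s_u|\le d_u$ at each customer's bus and $s_i=0$ at the other buses $i\neq 0$. This allows any power factor and either direction of flow. A radial network is *robust* if:

1. (1) and (2) have a solution for every admissible $s$; and
2. ROPF is exact for every $\Gamma$ and every set $\mathcal S$ of admissible loads.

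### C. Main result

The guarantee involves three parameters.

*Angles.* We assume that for some $\sigma\in(0,1]$ and all $k,u$,

$$\mathrm{Im}\,\zeta_k\ge0,\qquad \mathrm{Re}\,\zeta_k\ge\sigma|\zeta_k|,\qquad \mathrm{Re}(\zeta_k^*\hat s_u)\ge\sigma|\zeta_k|d_u.\tag{6}$$

This holds, for example, if the peak loads consume real and reactive power and r/x is bounded away from 0 and $\infty$.

*Current limits.* Put $\gamma_0=\max_kJ_k|\zeta_k|$ and $\tau=\gamma_0/\min_kJ_k|\zeta_k|$. Thus $\tau=1$ if current limits are proportional to admittances.

*Prices.* Put $g_k=1/|\zeta_k|$, $a=\min_kc_k$, and

$$c(g)=\min_k c_k(1+g/g_k)\quad(g>0),\qquad c(0)=0.$$

This function is concave and increasing. Within a factor of two, it is the price of a unit-length line with admittance at least $g$. An integer $\kappa\ge2$ is an *index* of the catalog if

$$c(2^\kappa g)\ge2c(g)\quad\text{for all }g\ge g_*,\qquad\text{where }c(g_*)=\kappa a.\tag{7}$$

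Section V shows that every catalog has an index. For power-law prices with no large gaps between sizes, the index depends only on the exponent.

**Theorem 1.** *Assume (6), and let $\kappa$ be an index. There is a randomized polynomial-time algorithm that always returns a robust radial network, whose expected cost in DESIGN is at most*

$$C_0\,\kappa^2\,\tau\,\sigma^{-2}\cdot\mathrm{OPT},$$

*where $C_0$ is an absolute constant.*

The algorithm takes rational $\rho,d,F,c_k,g_k,J_k,\pi,\eta,\sigma$ and $\kappa$ as input. We count arithmetic operations, square roots and random draws, and their number is polynomial in the input length.

## III. REDUCTION TO A LINEAR MODEL

### A. Plans

Set

$$B=\eta/\sigma,\qquad\gamma=\gamma_0/\sigma,\qquad\lambda=\sigma^3\pi,\qquad \psi(f,t)=c(f/t)+\lambda ft.$$

The function $\psi(\cdot,t)$ is concave, nondecreasing and zero at 0, hence subadditive. Moreover,

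$$\psi(f,t/\theta)\le\theta\,\psi(f,t)\qquad(\theta\ge1).\tag{8}$$

A *plan* for loads $d$ is a directed acyclic graph on buses placed in $X$, with a source bus at each site of a set $O$. It carries a flow $f\ge0$ that delivers $d_u$ from the sources to each customer's bus. Each arc also has a *gradient* $t_e\in(0,\gamma]$, which represents voltage drop per unit length.

- The *drop* of the plan is the largest value of $\sum\rho_et_e$ along a directed path.
- Its *line cost* is $\sum_e\rho_e\psi(f_e,t_e)$. Its *cost* is the line cost plus $F(O)$.
- It is *radial* if it is a forest directed away from its sources.

Let $L(O,d)$ be the infimum of the line cost over plans with sources $O$ and drop at most $B$. Put $\Lambda=\min_O\{F(O)+L(O,d)\}$.

The following consequences of concavity are standard.

**Lemma 2.**

*(a) Every plan contains a radial plan with no larger cost or drop.*

*(b) If $d'\ge 0$ is random and $\mathbb E\,d'\le d$, then $\mathbb E\,L(O,d')\le L(O,d)$.*

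*Proof.* (a) Let each bus with positive inflow independently keep one incoming arc, chosen with probability proportional to its flow. Route all loads along the kept arcs, with unchanged gradients. By induction in reverse topological order, the expected flow on $e$ is $f_e$. Jensen's inequality shows that the expected cost does not increase.

(b) Route $d'$ along any radial plan for $d$, with unchanged gradients, and apply Jensen's inequality again. ∎

### B. From networks to plans

The next lemma adapts the voltage bound of [1] to networks with loops.

**Lemma 3.** *Every feasible solution of DESIGN gives a plan with drop at most $B$ and at most twice its cost. Hence $\Lambda\le2\,\mathrm{OPT}$.*

*Proof.* Delete lines that join two substations, since they carry no current. Decompose the network into blocks, that is, bridges and maximal 2-connected subgraphs. All lines of a block $H$ have the same impedance angle $\varphi$. For $(i,j)\in H$ put

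$$y_{ij}=\frac{v_i-v_j}{2\sigma|z_{ij}|}.$$

By (1),

$$\mathrm{Re}\big(e^{-\mathbf i\varphi}V_iI_{ij}^*\big)=\frac{v_i-v_j+|V_i-V_j|^2}{2|z_{ij}|}\ge\sigma y_{ij}.\tag{9}$$

The *entry* of $H$ is its bus closest to bus 0. For any other bus $i$ of $H$, let $T_i$ consist of $i$ and the part of the network that $i$ separates from bus 0. Let $D_i$ be the total rating in $T_i$. Power balance gives

$$\sum_{j:(i,j)\in H}V_iI_{ij}^*=-\sum_{u\in T_i}\hat s_u-\sum_{e\in T_i}z_e|I_e|^2 .$$

By (6), $\mathrm{Re}(e^{-\mathbf i\varphi}\hat s_u)\ge\sigma d_u$ and $\mathrm{Re}(e^{-\mathbf i\varphi}z_e)\ge0$. So (9) shows that, within $H$, the flow $y$ has net inflow at least $D_i$ at $i$.

This flow runs from higher to lower voltage, so it is acyclic and decomposes into paths from the entry. Scale these paths down so that they deliver exactly $D_i$. Combining all blocks gives a flow $f\le|y|$ from bus 0 that delivers $d_u$ to every customer.

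Keep the lines with $f_e>0$ and put $t_e=|z_e|f_e/\rho_e$. Each kept line $e=(i,j)$ lies on a path of decreasing voltage from bus 0, so $v_j<v_i\le1$. Since $\rho_et_e\le(v_i-v_j)/(2\sigma)$, the drop is at most

$$\frac{1-(1-\eta)^2}{2\sigma}\le B.$$

Also $v_i-v_j\le2|V_i-V_j|$, so $f_e\le|I_e|/\sigma$. If the line has $m$ conductors of type $k$, then $f_e/t_e=mg_k$, and therefore

$$t_e\le \frac{J_k|\zeta_k|}{\sigma}\le\gamma,\qquad c(f_e/t_e)\le2mc_k,\qquad \lambda\rho_ef_et_e=\lambda|z_e|f_e^2\le\pi r_e|I_e|^2 .$$

Summing over the lines proves the lemma. ∎

### C. From plans to networks with an exact relaxation

We need an exactness condition for small voltage drops. It is in the spirit of [1], [3], and its existence part is the usual fixed-point argument [14].

In a radial network, let $\mathcal P_j$ be the path from bus 0 to bus $j$, and let $f_e$ be the total rating below line $e$. Write $b\succeq e$ if line $b$ equals $e$ or lies below it.

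**Lemma 4.** *Suppose that, for some $0<\varepsilon\le\eta$ and all $j$ and $e$,*

$$\sum_{b\in\mathcal P_j}|z_b|f_b\le\varepsilon(1-\varepsilon),\qquad J_e\ge\bar I_e:=\frac{f_e}{1-\varepsilon}.$$

*Then for every admissible $s$, (1) and (2) have a solution with $|I_e|\le\bar I_e$. If also $r_e\ge6\varepsilon|z_e|$ for all $e$, the network is robust.*

*Proof.* The map

$$V\mapsto\Big(1-\sum_{e\in\mathcal P_j}z_e\sum_{u\text{ below }e}(s_u/V_u)^*\Big)_j$$

sends the set $\{V:|V_j-1|\le\varepsilon\ \forall j\}$ into itself. Brouwer's theorem gives a fixed point, which is the required solution. Let $(S,\ell,v)$ be its branch flow variables.

Take any feasible point $(S+\Delta S,\ell+\Delta\ell,v+\Delta v)$ of ROPF with the same $s$. Put

$$\Omega_e=\sum_{b\succeq e}|z_b||\Delta\ell_b|,\qquad \Omega=\sum_b|z_b||\Delta\ell_b|,\qquad \Omega^-=\sum_b|z_b|\max(-\Delta\ell_b,0).$$

By (3), $\Delta S_e=\sum_{b\succeq e}z_b\Delta\ell_b$. Hence $|\Delta S_e|\le\Omega_e$ and $|2\Delta S_e-z_e\Delta\ell_e|\le2\Omega_e$. By (4),

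$$|\Delta v_i|\le2\sum_{b\in\mathcal P_i}|z_b|\Omega_b.$$

The convex function $|S|^2/v$ lies above its tangent plane, so for $e=(i,j)$,

$$-\Delta\ell_e\le\frac{2\bar I_e\Omega_e}{1-\varepsilon}+\frac{\bar I_e^2|\Delta v_i|}{(1-\varepsilon)^2}.\tag{10}$$

The sum of $|z_e|\bar I_e$ along any path from bus 0 is at most $\varepsilon$. Exchanging the order of summation therefore gives

$$\sum_e|z_e|\bar I_e\Omega_e\le\varepsilon\Omega,\qquad \sum_{e\succeq b}|z_e|\bar I_e^2\le\varepsilon\bar I_b .$$

Multiply (10) by $|z_e|$, sum over $e$, and use these two bounds:

$$\Omega^-\le\frac{2\varepsilon\Omega}{1-\varepsilon}+\frac{2\varepsilon^2\Omega}{(1-\varepsilon)^2}=\frac{2\varepsilon\Omega}{(1-\varepsilon)^2}\le2.88\,\varepsilon\Omega .$$

Consequently,

$$\sum_er_e\Delta\ell_e\ge6\varepsilon(\Omega-\Omega^-)-\Omega^-\ge6\varepsilon\Omega-2\Omega^-\ge0.24\,\varepsilon\Omega .$$

An optimal point of ROPF thus has $\Omega=0$. It coincides with $(S,\ell,v)$ and satisfies (5). ∎

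**Theorem 5.** *Let $N=1.2\,\tau/\sigma^2$. A radial plan with drop at most $B$ can be converted in polynomial time into a robust network of at most $N$ times its cost. Hence, for any catalog satisfying (6), every feasible solution of DESIGN can be replaced by a robust radial network costing at most $2.4\,\tau/\sigma^2$ times as much.*

*Proof.* Delete arcs with zero flow and contract arcs of zero length. For each remaining arc put $g=Nf_e/t_e$, choose $k$ attaining $c(g)$, and install $m=\lceil g/g_k\rceil$ conductors. Then

$$mc_k\le c(g)\le Nc(f_e/t_e),\qquad |z_e|f_e\le\rho_et_e/N.$$

Apply Lemma 4 with $\varepsilon=\sigma\eta$. Its three hypotheses hold:

- $B/N\le5\varepsilon/6\le\varepsilon(1-\varepsilon)$;
- $mJ_k\ge g\gamma_0/\tau\ge N\sigma f_e/\tau\ge1.2f_e\ge\bar I_e$;
- $r_e\ge\sigma|z_e|\ge6\varepsilon|z_e|$.

The cost of losses on $e$ is at most $1.44\,\pi\rho_ef_et_e/N\le N\lambda\rho_ef_et_e$. This proves the first claim. The second follows from Lemmas 3 and 2(a). ∎

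## IV. COMPUTING A PLAN

We first treat a given set of substations, starting with large loads. We then choose the substations.

### A. Given substations

Fix $O$. We use the following theorem of Goel and Post, with $\beta=56$.

**Lemma 6** ([11, Theorem 4.4])**.** *For given loads, one can compute in deterministic polynomial time a forest on $X$, rooted at $O$ and serving those loads, whose flows $f$ satisfy*

$$\sum_e\rho_eH(f_e)\le\beta\sum_e\rho_eH(f'_e).$$

*This holds for every concave nondecreasing $H$ with $H(0)=0$, and for the flows $f'$ of every radial plan with the same loads and sources.*

The result in [11] is stated for one root and integer loads. To obtain this form, contract $O$ and scale the loads. Identifying the buses of a plan that share a point cannot increase the right side, because $H$ is subadditive.

*1) Large loads:* Define $h(0)=0$ and

$$h(y)=\min_{g>0}\Big(c(g)+\frac{y^2}{g}\Big)=\min_k\Big(c_k+2y\sqrt{c_k/g_k}\Big)\qquad(y>0).$$

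This function is concave and increasing. The value $h(\sqrt\mu f)$ is the cost per unit length of carrying $f$ when losses have price $\mu$. Put $y_*=\sqrt{g_*c(g_*)}$.

**Lemma 7.** *If $y_*\le y\le2^{-j}y'$ for an integer $j\ge0$, then $h(y)\le2^{1-\lfloor j/\kappa\rfloor}h(y')$.*

*Proof.* Let $g(y)$ solve $gc(g)=y^2$. Considering $g\ge g(y)$ and $g\le g(y)$ separately shows that

$$c(g(y))\le h(y)\le2c(g(y)).$$

For $\theta\ge1$ we have $c(\theta g)\le\theta c(g)$, so $g(\theta y)\ge\theta g(y)$. Thus $g(y')\ge2^jg(y)$, and $g(y)\ge g_*$. Now apply (7) $\lfloor j/\kappa\rfloor$ times. ∎

The next lemma is the central step.

**Lemma 8.** *Suppose each customer is given a number $w_u$ such that*

$$w_u\ge\frac B\gamma\,c\Big(\frac{d_u}\gamma\Big),\qquad m_ud_u^2\ge y_*^2,\qquad\text{where }m_u=\lambda+\frac{w_u}{Bd_u}.\tag{11}$$

*Then one can compute in polynomial time a radial plan with drop at most $B$ and line cost at most*

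$$(1024\beta^2\kappa^2+1)\,L(O,d)+W,\qquad W=\sum_uw_u.$$

*Proof.* Let $\mu$ increase through the integer powers of 4, starting at the first one that is at least $\min_um_u$. Round $\mu$ has three steps.

1. Let $U_\mu$ be the set of customers with $m_u\le\mu$ who are not yet connected. Compute the forest of Lemma 6 for them.
2. On each arc with positive flow, choose $t_e>0$ to minimize $c(f_e/t_e)+\mu f_et_e$. The minimum is $h(\sqrt\mu f_e)$. Put $A_\mu=\sum_e\rho_eh(\sqrt\mu f_e)$.
3. Connect the customers whose paths have drop at most $B$, and reject the others for this round. Keep the paths of the connected customers, with gradients $\min(t_e,\gamma)$.

Different rounds use different buses, apart from the sources. The result is therefore radial, with drop at most $B$.

*Termination.* The sum of $d_u$ times the drop to $u$, taken over $U_\mu$, equals $\sum_e\rho_ef_et_e$. Hence

$$\sum_{u\text{ rejected in round }\mu}\mu d_uB\le A_\mu.\tag{12}$$

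Comparing the forest with direct lines gives $A_\mu\le\beta\sum_u\rho(u,O)h(\sqrt\mu d_u)$. This is at most a constant times $1+\sqrt\mu$, with a constant of polynomial bit length. By (12), all customers are connected after polynomially many rounds.

*The line cost is at most $A:=\sum_\mu A_\mu$.* Let $f'_e\le f_e$ be the flow kept on an arc in round $\mu$. If $t_e\le\gamma$, then $\psi(f'_e,t_e)\le h(\sqrt\mu f_e)$ because $\lambda\le\mu$. If $t_e>\gamma$, sum over the connected customers who use $e$. Subadditivity and (11) give

$$\psi(f'_e,\gamma)\le\sum_u\big(c(d_u/\gamma)+\lambda\gamma d_u\big)\le\gamma\sum_um_ud_u\le\mu f_et_e\le h(\sqrt\mu f_e).$$

*Charging all rounds to one plan.* Take any radial plan for all the customers with drop at most $B$. Denote its flows by $\tilde f_e>0$, its gradients by $\tilde t_e$, its line cost by $\tilde L$, and its drop to $u$ by $\delta_u\le B$.

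Let $\mu_u$ be the round in which our algorithm connects $u$. For an arc $e$ of the comparison plan, put

$$M_e=\sum_{u\text{ below }e}\mu_ud_u,\qquad y_e=\sqrt{M_e\tilde f_e},\qquad \nu_e=M_e/\tilde f_e .$$

Let $f_e^\mu$ be the load of $U_\mu$ below $e$. Clearly $f_e^\mu\le\tilde f_e$. Every $u\in U_\mu$ has $\mu_u\ge\mu$, so also $f^\mu_e\le M_e/\mu$. Therefore

$$\sqrt\mu\,f_e^\mu\le y_e\min\Big(\sqrt{\mu/\nu_e},\ \sqrt{\nu_e/\mu}\Big).$$

For each integer $j\ge0$, the minimum lies in $(2^{-j-1},2^{-j}]$ for at most two rounds. By (11), the left side is either zero or at least $y_*$. Lemma 7 now gives

$$\sum_\mu h(\sqrt\mu f^\mu_e)\le2\sum_{j\ge0}2^{1-\lfloor j/\kappa\rfloor}h(y_e)=8\kappa\,h(y_e).$$

For $\theta\ge1$, taking $g=\theta\tilde f_e/\tilde t_e$ in the definition of $h$ gives

$$h(y_e)\le\theta c(\tilde f_e/\tilde t_e)+M_e\tilde t_e/\theta.$$

Apply Lemma 6 in every round, with $H(f)=h(\sqrt\mu f)$, and sum. Since $\sum_e\rho_eM_e\tilde t_e=\sum_u\mu_ud_u\delta_u$, we obtain

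$$A\le8\beta\kappa\Big(\theta\tilde L+\frac1\theta\sum_u\mu_ud_u\delta_u\Big).\tag{13}$$

It remains to bound the last sum. A customer connected in her first round has $\mu_u\le4m_u$. Such customers contribute at most

$$4\lambda\sum_ud_u\delta_u+4W\le4\tilde L+4W.$$

Every other customer was rejected in round $\mu_u/4$. By (12), these customers contribute at most $4A$. With $\theta=64\beta\kappa$, (13) becomes

$$A\le512\beta^2\kappa^2\tilde L+\tfrac12(A+\tilde L+W).$$

Rearrange and take the infimum over comparison plans. ∎

*2) General loads:* We combine loads until (11) can be met with small $W$. The tools are random aggregation [10], [15] and tour partitioning [16].

Let $C$ be a set of loads joined by a tree, with total $d(C)$. To *pool* $C$, choose a representative $u\in C$ with probability $d_u/d(C)$. Feed all of $C$ from $u$ along the tree, and replace $C$ by one load $d(C)$ at $u$.

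Pooling preserves the expected load at every point. An edge that splits $C$ into loads $p$ and $p'$ carries an expected flow of

$$2pp'/(p+p')\le2\min(p,p').\tag{14}$$

**Theorem 9.** *For arbitrary loads, a randomized polynomial-time algorithm finds a radial plan with drop at most $B$ and expected line cost at most $4100\beta^2\kappa^2L(O,d)$.*

*Proof.* Let $T$ be the forest of Lemma 6 for all customers, with zero-flow arcs removed. Give each arc the gradient $t_e\le\gamma$ that minimizes $\psi(f_e,t_e)$. The function $\min_{t\le\gamma}\psi(\cdot,t)$ is concave and nondecreasing, so the resulting line cost $L_0$ is at most $\beta L(O,d)$. The total length of $T$ is at most $L_0/a$.

*Step 1.* Measure depth by distance along $T$ from the sources. Choose $\xi$ uniformly in $[0,B/\gamma)$. Delete every arc $(i,j)$ for which the interval $(\mathrm{depth}(i),\mathrm{depth}(j)]$ meets $\xi+(B/\gamma)\mathbb Z$. Arc $e$ is deleted with probability at most $\rho_e\gamma/B$, and each remaining piece has diameter at most $2B/\gamma$.

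Feed each piece that contains a source from that source. Pool every other loaded piece, keeping the gradients. The drop in a piece is at most $2B$. By (14) and concavity, the expected cost of this step is at most $2L_0$.

Let $d'$ be the pooled loads. Each is at most the flow on the deleted arc above its piece, so

$$\mathbb E\sum_u\frac B\gamma c(d'_u/\gamma)\le\sum_e\rho_ec(f_e/\gamma)\le L_0.\tag{15}$$

*Step 2.* In each tree of $T$, list the representatives in depth-first order and append the source, treated as an infinite load. Joining consecutive entries gives paths of total length at most $2L_0/a$.

For a run $C$ of consecutive entries, let $\mathrm{len}(C)$ be its length, and let $q(C)$ be the sum of its loads with one largest load omitted. Call $C$ *light* if

$$q(C)\le\gamma g_*,\qquad \lambda q(C)^2\le y_*^2,\qquad q(C)\,\mathrm{len}(C)\le Bg_*.\tag{16}$$

Single entries are light. Split each list into runs from the start, extending each run as long as it stays light.

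Give the edges within a run the gradient $t=q(C)/g_*$. By (16), $t\le\gamma$ and the drop is at most $B$. Feed the last run of each list from its source, and pool each other run along its path.

By (14), the expected flow on an edge of $C$ is at most $2q(C)$. Its expected cost per unit length is therefore at most

$$2\psi(q(C),t)\le4c(g_*)=4\kappa a.$$

This step costs at most $8\kappa L_0$ in expectation.

*Step 3.* For a pooled run $C$ with total load $D$, let $C^+$ be $C$ together with the next entry. Set

$$w_C=\frac B\gamma c(D/\gamma)+c(g_*)\,\mathrm{len}(C^+).$$

The first condition of (11) is immediate. For the second, note that

$$m_CD^2=\frac D\gamma c\Big(\frac D\gamma\Big)+\lambda D^2+\frac{c(g_*)\,D\,\mathrm{len}(C^+)}{B}.$$

The run $C^+$ violates (16), and $q(C^+)\le D$. So one of these three terms exceeds $y_*^2$, as required. By (15) and subadditivity, $\mathbb E\,W\le(1+2\kappa)L_0$.

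Apply Lemma 8 to the loads $d''$ produced in Step 2. Since $\mathbb E\,d''\le d$, Lemma 2(b) gives $\mathbb E\,L(O,d'')\le L(O,d)$.

Attach the runs, and then the pieces, at their representatives. This gives a radial plan for $d$ with drop at most $4B$ and expected line cost at most

$$\big(1024\beta^2\kappa^2+1+(3+10\kappa)\beta\big)L(O,d)\le1025\beta^2\kappa^2L(O,d).$$

Finally, divide all gradients by 4 and use (8). ∎

### B. Choosing the substations

We adapt the facility location rule of Mettu and Plaxton [17]. For $R>0$ define

$$G(f,R)=R\,\min\{\psi(f,t):0<t\le\min(\gamma,B/R)\}.$$

This is the cost of one arc that carries $f$ over distance $R$ with drop at most $B$. It is concave, nondecreasing and subadditive in $f$, and nondecreasing in $R$. By (8), $G(f,\theta R)\le\theta^2G(f,R)$ for $\theta\ge1$. In particular, it is continuous in $R$.

**Lemma 10.** *Consider a radial plan with drop at most $B$. Let $\chi:X\to\mathbb R$ be 1-Lipschitz, zero at the sources, and equal to $R$ at a set of customers with total load $f$. Write $|\Delta_e\chi|$ for its absolute change along arc $e$. Then*

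$$G(f,R)\le4\sum_e|\Delta_e\chi|\,\psi(f_e,t_e).$$

*Proof.* We may assume $f>0$. Let $f'_e\le f$ be the flow on $e$ to these customers. Call $e$ *gentle* if $t_e\le2B/R$.

On each customer's path, the arcs that are not gentle have total length at most $R/2$. Hence

$$\sum_{e\text{ gentle}}|\Delta_e\chi|f'_e\ge fR/2.$$

On a gentle arc, concavity and (8) give

$$\frac{f'_e}{f}G(f,R)\le G(f'_e,R)\le R\,\psi(f'_e,t_e/2)\le2R\,\psi(f_e,t_e).$$

Multiply by $|\Delta_e\chi|$ and sum over the gentle arcs. ∎

Let $d[i,R]$ be the load at distance at most $R$ from site $i$, and let $d(i,R)$ be the load at distance less than $R$. Let $R_i>0$ be the least $R$ with $G(d[i,R],R)\ge F_i$. It can be found by solving linear and quadratic equations. By continuity,

$$G(d(i,R_i),R_i)\le F_i\le G(d[i,R_i],R_i).\tag{17}$$

Scan the sites in nondecreasing order of $R_i$. Open site $i$ unless an open site already lies within distance $4R_i$ of it.

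**Theorem 11.** *The resulting set $O$ satisfies $L(O,d)\le130\Lambda$ and $F(O)\le32\Lambda$.*

*Proof.* Take any radial plan with drop at most $B$. Let $\tilde O$ be its sources and $\tilde L$ its line cost. Let $D_j$ and $\tilde L_j$ be the load and line cost of its tree at $j\in\tilde O$.

*Lines.* Each $j\in\tilde O$ is within $4R_j$ of a site of $O$. Feed its tree from that site through one new arc, with drop at most $B$ and cost at most

$$G(D_j,4R_j)\le16G(D_j,R_j).$$

Split $D_j$ into the load at distance less than $R_j$ from $j$ and the rest. Apply (17) to the first part. Apply Lemma 10 to the second, on the tree of $j$ with $\chi=\min(\rho(\cdot,j),R_j)$. This gives $G(D_j,R_j)\le F_j+4\tilde L_j$.

The new plan has line cost at most $16F(\tilde O)+65\tilde L$ and drop at most $2B$. Halving its gradients shows that

$$L(O,d)\le130\big(F(\tilde O)+\tilde L\big).$$

*Sites.* Fix $i\in O$ and put $R=R_i/2$. Let $C_i$ be the set of customers within $R_i$ of $i$. Let $\tilde O_i$ be the set of sites of $\tilde O$ at distance less than $R$ from $C_i$.

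Every $j\in\tilde O_i$ has $R_j\ge R$. Otherwise $j$ was scanned before $i$, and some site opened before $i$ lies within $4R_j+R+R_i<4R_i$ of $i$. This contradicts the opening of $i$. By (17), it follows that $G(d(j,R),R)\le F_j$.

The customers of $C_i$ at distance at least $R$ from $\tilde O$ are covered by Lemma 10, with

$$\chi_i=\min\big\{R,\ \rho(\cdot,\tilde O),\ \max(2R_i-\rho(\cdot,i),0)\big\}.$$

By (17) and subadditivity, with the sum taken over the comparison plan,

$$F_i\le4G(d(C_i),R)\le4F(\tilde O_i)+16\sum_e|\Delta_e\chi_i|\,\psi(f_e,t_e).$$

The open balls of radius $2R_i$ about the sites $i\in O$ are disjoint. The ball about $i$ contains both $\tilde O_i$ and the support of $\chi_i$. So the sets $\tilde O_i$ are disjoint, and each arc has $\Delta_e\chi_i\ne0$ for at most two sites $i$. Since $|\Delta_e\chi_i|\le\rho_e$, summing gives

$$F(O)\le4F(\tilde O)+32\tilde L.$$

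Taking the infimum over comparison plans proves both bounds. ∎

*Proof of Theorem 1.* Choose $O$ by Theorem 11, compute a plan by Theorem 9, and build it by Theorem 5. The network is always robust. By Lemma 3, its expected cost is at most

$$\frac{1.2\,\tau}{\sigma^2}\big(32+130\cdot4100\beta^2\kappa^2\big)\cdot2\,\mathrm{OPT}.\qquad∎$$

## V. CASE STUDY

### A. The index of a catalog

Order the conductors so that $g_1\le\dots\le g_K$.

**Proposition 12.**

*(a) Every catalog has the index $2+\lceil\log_2(g_K/g_1)\rceil$.*

*(b) Suppose $c_k=a_0+bg_k^\alpha$ with $a_0\ge0$, $b>0$ and $0<\alpha\le1$, and suppose $g_{k+1}\le2g_k$ for all $k$. Then $\max(8,\lceil4/\alpha\rceil)$ is an index, whatever the values of $a_0$, $b$ and $K$.*

*Proof.* (a) We have $2a\le c(g_*)\le a(1+g_*/g_1)$, so $g_*\ge g_1$. Put $b'=\min_kc_k/g_k$. For $g\ge g_1$,

$$b'g\le c(g)\le b'(g_K+g)\le2b'g\,g_K/g_1.$$

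Thus (7) holds when $2^\kappa\ge4g_K/g_1$.

(b) Let $P(g)$ equal $c_1$ below $g_1$, equal $a_0+bg^\alpha$ on $[g_1,g_K]$, and equal $c_Kg/g_K$ above $g_K$. Then $P$ is nondecreasing, $P(g)/g$ is nonincreasing, and $P(g_k)=c_k$. Hence $P\le c$. Using the first conductor with $g_k\ge g$, or conductor $K$ if there is none, shows that $c\le4P$.

For $g\ge g_*$ we have $P(g)\ge c(g)/4\ge2c_1$, so $g>g_1$ and $P(g)\ge2a_0$. It follows that $P(\theta g)\ge\theta^\alpha P(g)/2$ for $\theta\ge1$. With $\theta=2^\kappa$, this gives $c(2^\kappa g)\ge8P(g)\ge2c(g)$. ∎

### B. Affine prices

Now suppose there is one site $o$, and lines come in all sizes $g>0$. A line of size $g$ has impedance $e^{\mathbf i\varphi}/g$ and price $a+bg$ per unit length, and current limit $\gamma_0g$. Here $a,b>0$ and $0\le\varphi<90^\circ$. In place of (6), assume only that $\mathrm{Re}(e^{-\mathbf i\varphi}\hat s_u)\ge\sigma d_u$ for all $u$, with $\sigma>0$.

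In this model a shortcut construction in the style of [19] gives a small constant.

**Theorem 13.** *Suppose $\cos\varphi\ge6\eta$. Then a robust radial network of cost at most*

$$\max\Big\{5.56,\ \frac4{\sigma(1-\eta)}\Big\}\cdot\mathrm{OPT}$$

*can be found in polynomial time.*

*Proof.* Use plans with $c(g)=a+bg$ for $g>0$, and $\lambda=\sigma^2\pi\cos\varphi$. The proof of Lemma 3 applies without its factor of two, because $c$ is now the true price and $r_e=|z_e|\cos\varphi$. Put $\rho_u=\rho(o,u)$ and

$$\Phi(R)=R\min\{b/t+\lambda t:0<t\le\min(\gamma,B/R)\}.$$

This function is nondecreasing, and $\Phi(2R)\le4\Phi(R)$.

*Lower bound.* A radial plan pays $a$ per unit of length. In addition, each unit of load pays $\sum\rho_e(b/t_e+\lambda t_e)$ along its path. The path to $u$ has length at least $\rho_u$, so its mean gradient is at most $\min(\gamma,B/\rho_u)$. By convexity in $t$, the payment is at least $\Phi(\rho_u)$. Hence

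$$\mathrm{OPT}\ge F_o+a\cdot\mathrm{SMT}+\sum_ud_u\Phi(\rho_u),\tag{18}$$

where SMT is the length of a minimum Steiner tree on $U\cup\{o\}$.

*Routes.* Compute a Steiner tree $T$ of length at most $1.39\,\mathrm{SMT}$ by [18], and root it at $o$. Process its vertices from the leaves upward. Consider a vertex $j$ with parent $i$, and let $H_j$ be the height of the subtree still attached below $j$. If

$$H_j+\rho(i,j)>\rho_i/3,$$

replace the edge $(i,j)$ by a direct line $(o,j)$. This rule maintains $H_j\le\rho_j/3$ for all $j\ne o$.

A replacement adds length at most $\rho_i<3(H_j+\rho(i,j))$. The quantities $H_j+\rho(i,j)$ for different replacements are lengths of edge-disjoint paths in $T$. So the final length is at most four times that of $T$, hence at most $5.56\,\mathrm{SMT}$.

*Sizes.* In the feeder that starts with the direct line $(o,j)$, all paths from $o$ have length at most $R=4\rho_j/3$. All its customers have $\rho_u\ge2\rho_j/3=R/2$. Give the whole feeder the gradient attaining $\Phi(R)$. Its drop is at most $B$, and each unit of load at $u$ pays at most $\Phi(R)\le4\Phi(\rho_u)$.

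Build each arc with positive flow at size $Nf_e/t_e$, where now $N=1/(\sigma(1-\eta))$. Then $B/N=\eta(1-\eta)$, and each current limit is at least $f_e/(1-\eta)$. Lemma 4 with $\varepsilon=\eta$ shows that the network is robust.

The cost of losses on $e$ is at most

$$\frac{\pi\cos\varphi\;\rho_ef_et_e}{N(1-\eta)^2}=N\lambda\rho_ef_et_e.$$

The total cost is therefore at most

$$F_o+5.56\,a\cdot\mathrm{SMT}+4N\sum_ud_u\Phi(\rho_u).$$

Comparing with (18) proves the theorem. ∎

For example, take a ±5% band, x/r ≤ 3, and load angles within 40° of $\varphi$. Then $\cos\varphi>0.3=6\eta$ and $4/(\sigma(1-\eta))<5.5$, so the ratio is at most 5.56.

**Remark 1.** *With one site of negligible cost, one conductor type, $\pi=0$ and very small loads, DESIGN is the metric Steiner tree problem. That problem is APX-hard [20], so DESIGN has no polynomial-time approximation scheme unless P = NP. Our proof gives only $C_0<10^{10}$. Theorem 1 shows that the ratio need not grow with the network, but it is not a usable numerical bound.*

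**Remark 2.** *Exactness is obtained here by building lines on which the limits never force curtailment. The results bound what this costs. They make no claim about exactness on existing networks with binding limits.*

## VI. CONCLUSION

We have shown that, under the angle condition (6), substations, routes and conductors at one voltage level can be chosen in polynomial time at an expected cost within a size-independent factor of the optimum. The resulting network is radial, meets the AC voltage and current limits for all injections within the ratings, and has an exact cone relaxation. It remains open whether the dependence on $\kappa$ can be removed, and whether the result extends to several voltage levels, to reactive compensation, or to comparison networks whose loops mix r/x ratios.
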